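# Predictive Regret Matching via the Pythagorean Theorem: Separating Old Regret from Prediction Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive regret matching (PRM) and predictive regret matching⁺ (PRM⁺) are parameter-free regret minimizers used in game solving. Farina, Kroer, and Sandholm derived them from predictive follow-the-regularized-leader and online mirror descent, and deduced that their regret is at most $\sqrt2$ times the square root of the total squared prediction error. We give a simpler, self-contained proof of that theorem. The regret bound follows from one linear inequality: the new regret vector is dominated by the projection of the old positive regrets *along* the strategy just played, plus the projection of the prediction error *orthogonal* to it. The Pythagorean theorem does the rest. The argument needs neither regret bounds for other algorithms nor the smoothness and convexity of a potential, on which the shortest earlier proof we know relies. It also shows that the error along the strategy played can be dropped from the bound.

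## 1 Introduction

Large zero-sum extensive-form games are usually solved by counterfactual regret minimization (Zinkevich et al. 2007), which runs a regret minimizer on a simplex at every decision point. The classical choices are *regret matching (RM)* (Hart and Mas-Colell 2000) and *regret matching⁺ (RM⁺)* (Tammelin 2014). Both have a very short analysis, in the style of Blackwell (1956). The new instantaneous regret is orthogonal to the old positive regrets, so squared lengths add.

Farina, Kroer, and Sandholm (2021), henceforth FKS, introduced the predictive variants PRM and PRM⁺. Before choosing a strategy, these add a prediction $v^t$ of the next instantaneous regret $u^t$ to the stored regrets. The main theorem of FKS (their Theorem 3) makes two claims. First, PRM and PRM⁺ arise when predictive *follow-the-regularized-leader (FTRL)* and predictive *online mirror descent (OMD)*, with any step size, choose the halfspaces in an approachability game. Second, both have regret at most $\sqrt2\,(\sum_t\|u^t-v^t\|_2^2)^{1/2}$.

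The first claim is a short computation. The second is harder, because with a prediction $u^t$ need not be orthogonal to the old positive regrets. FKS prove general regret bounds for predictive FTRL and OMD, transfer them through an extension of the reduction of Abernethy, Bartlett, and Hazan (2011), and optimize the step size in hindsight. The simplest earlier proof we know is that of D'Orazio and Huang (2021), who add predictions to the Lagrangian hedging framework of Gordon (2007). They apply a smoothness estimate and a convexity estimate to a potential function, and they already obtain the constant $1$ in place of $\sqrt2$.

We show that the classical argument survives, with a different pair of orthogonal vectors. Let $z$ be the stored regret vector and $P$ the orthogonal projection onto the span of $[z+v]^+$, the unnormalized strategy. Then, coordinate by coordinate,

$$z+u\ \le\ P[z]^+ + (I-P)(u-v).$$

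The two terms on the right are orthogonal, so squared lengths add as before. This has three advantages.

- The inequality is linear. Its proof involves no gradients, convexity, smoothness, Bregman divergences, or step sizes, and no cross terms arise that must be cancelled.
- One argument covers PRM and PRM⁺, with no case analysis.
- The bound is stronger, since only $(I-P)(u-v)$ is charged.

Theorems 1 and 2 below together contain Theorem 3 of FKS. With zero predictions, Theorem 1 gives their Theorems 1 and 2. The same idea also proves their approachability guarantee for general convex targets (Section 6).

## 2 Regret Minimizers and Predictions

We write $\|\cdot\|$ for the Euclidean norm, $[a]^+$ for the coordinatewise positive part, $\mathbf 1$ for the all-ones vector, and $\Delta^n$ for the probability simplex. Inequalities between vectors are coordinatewise.

In round $t$, a learner receives a prediction $m^t\in\mathbb R^n$, picks $x^t\in\Delta^n$, and then sees a loss $\ell^t\in\mathbb R^n$. Its *regret* against $\hat x\in\Delta^n$ is

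$$R^T(\hat x):=\sum_{t=1}^T\langle \ell^t,x^t-\hat x\rangle .$$

With $x^0:=\mathbf 1/n$, the instantaneous regret and its prediction are

$$u^t:=\langle \ell^t,x^t\rangle\mathbf 1-\ell^t,\qquad v^t:=\langle m^t,x^{t-1}\rangle\mathbf 1-m^t .$$

### PRM and PRM⁺

Both algorithms start from $z^0=0$. In round $t$ they form

$$\theta^t:=[z^{t-1}+v^t]^+$$

and play $x^t=\theta^t/\|\theta^t\|_1$, or any point of $\Delta^n$ if $\theta^t=0$. They then update

$$z^t:=z^{t-1}+u^t\quad(\text{PRM}),\qquad\quad z^t:=[z^{t-1}+u^t]^+\quad(\text{PRM}^+).$$

Taking $m^t=0$ throughout gives RM and RM⁺.

### Predictive FTRL and OMD

The theorem of FKS concerns these algorithms (Rakhlin and Sridharan 2013) with domain $\mathbb R^n_{\ge0}$, regularizer $\frac12\|\cdot\|^2$, and step size $\eta>0$. Define

$$M_\eta(w,g):=\operatorname*{arg\,min}_{a\ge0}\Big\{\langle g,a\rangle+\frac1{2\eta}\|a-w\|^2\Big\}.$$

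Given losses $g^t$ and predictions $h^t$, predictive FTRL outputs $M_\eta(0,\sum_{\tau<t}g^\tau+h^t)$ in round $t$. Predictive OMD starts from $w^0=0$, outputs $M_\eta(w^{t-1},h^t)$, and updates $w^t:=M_\eta(w^{t-1},g^t)$.

## 3 Blackwell Approachability on the Simplex

In an *approachability game* (Blackwell 1956), the learner repeatedly picks an action $x$, an opponent answers with $y$, and the result is a vector payoff $u(x,y)$. The learner wants the average payoff to approach a nonempty closed convex set $S$. An action $x$ *forces* a halfspace $H$ if $u(x,y)\in H$ for all $y$.

The game $\Gamma$ associated with regret minimization has actions $x\in\Delta^n$ and $\ell\in\mathbb R^n$, payoff $u(x,\ell)=\langle\ell,x\rangle\mathbf 1-\ell$, and target $\mathbb R^n_{\le0}$. For every $a\ge0$,

$$\langle a,u(x,\ell)\rangle=\big\langle \ell,\ \|a\|_1x-a\big\rangle .$$

So $x$ forces $H_a:=\{b:\langle a,b\rangle\le0\}$ exactly when $a=\|a\|_1x$. The choices $a=\theta^t$ and $a=\hat x$ give

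$$\langle\theta^t,u^t\rangle=0,\qquad\quad R^T(\hat x)=\Big\langle\hat x,\sum_{t=1}^Tu^t\Big\rangle. \tag{1}$$

An online algorithm $\mathcal L$ with domain $\mathbb R^n_{\ge0}$ *plays* $\Gamma$ as follows (this is Algorithm 3 of FKS). In round $t$, it receives the prediction $-v^t$ and outputs a vector $a^t$. The learner plays an action $x^t$ forcing $H_{a^t}$, and $\mathcal L$ receives the loss $-u^t$.

## 4 From Predictive FTRL, OMD to PRM, PRM⁺

We begin with the first claim. The computation is that of FKS, and we include it for completeness.

**Theorem 1 (FTRL and OMD give PRM and PRM⁺).** *For every $\eta>0$, playing $\Gamma$ with predictive FTRL (resp., predictive OMD) produces the iterates of PRM (resp., PRM⁺), with the same free choices made in rounds where $\theta^t=0$.*

*Proof.* The objective defining $M_\eta(w,g)$ equals $\|a-(w-\eta g)\|^2/(2\eta)$ up to a constant. Hence $M_\eta(w,g)=[w-\eta g]^+$.

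Suppose by induction that the iterates agree before round $t$ and, for OMD, that $w^{t-1}=\eta z^{t-1}$. FTRL outputs $\eta[\sum_{\tau<t}u^\tau+v^t]^+=\eta\theta^t$, and OMD outputs $[\eta z^{t-1}+\eta v^t]^+=\eta\theta^t$. In both cases the forcing action is $\theta^t/\|\theta^t\|_1$, or is arbitrary if $\theta^t=0$. OMD then sets $w^t=[\eta z^{t-1}+\eta u^t]^+=\eta z^t$. ∎

## 5 Regret of PRM and PRM⁺ via the Pythagorean Theorem

Let $P^t$ be the orthogonal projection onto the span of $\theta^t$, and let $Q^t:=I-P^t$. Explicitly, $P^t=\theta^t(\theta^t)^\top/\|\theta^t\|^2$, or $P^t=0$ if $\theta^t=0$.

**Theorem 2 (Regret of PRM, PRM⁺).** *For all losses and predictions, all $T$, and all $\hat x\in\Delta^n$, both PRM and PRM⁺ satisfy*

$$R^T(\hat x)\ \le\ \Big(\sum_{t=1}^T\|Q^t(u^t-v^t)\|^2\Big)^{1/2}\ \le\ \Big(\sum_{t=1}^T\|u^t-v^t\|^2\Big)^{1/2}.$$

*Proof.* Fix a round $t$, write $z:=z^{t-1}$, and drop the other superscripts. The vector $z+v$ agrees with $\theta$ on the support of $\theta$, so $P(z+v)=\theta$. Therefore $Q(z+v)=z+v-\theta\le0$. Also, $Qu=u$ by (1), and $P$ has nonnegative entries. It follows that

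$$z+u\ =\ Pz+Q(z+v)+Q(u-v)\ \le\ P[z]^++Q(u-v). \tag{2}$$

Both algorithms have $[z^t]^+=[z+u]^+$, and $a\le b$ implies $\|[a]^+\|\le\|b\|$. So the Pythagorean theorem gives

$$\|[z^t]^+\|^2\ \le\ \|P[z]^+\|^2+\|Q(u-v)\|^2\ \le\ \|[z^{t-1}]^+\|^2+\|Q(u-v)\|^2 .$$

Summing over $t$ yields $\|[z^T]^+\|^2\le\sum_t\|Q^t(u^t-v^t)\|^2\le\sum_t\|u^t-v^t\|^2$. Finally, both algorithms have $\sum_tu^t\le z^T$, so (1) gives $R^T(\hat x)\le\max_iz^T_i\le\|[z^T]^+\|$. ∎

In particular, PRM and PRM⁺ are regret minimizers. If all losses and predictions have entries in $[-B,B]$, the regret is at most $4B\sqrt{nT}$. This completes the proof of the main theorem of FKS.

### Comparison with the Earlier Proofs

The proof of Theorem 2 does not use Theorem 1. It replaces the two analyses of predictive FTRL and OMD in FKS, their reduction through the dual formula for the distance to a cone, and their optimization over $\eta$.

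Specialized to this setting, the proof of D'Orazio and Huang (2021) uses three properties of $F(a)=\frac12\|[a]^+\|^2$: its gradient is $[a]^+$, it is $1$-smooth, and it is convex. These give

$$F(z+u)\le F(z+v)+\langle\theta,u-v\rangle+\tfrac12\|u-v\|^2,\qquad F(z+v)\le F(z)+\langle\theta,v\rangle .$$

Adding the two estimates and using (1) cancels the intermediate value $F(z+v)$ and the inner products.

We track the same quantity as they do, but need neither estimate. The elementary proof of the smoothness estimate bounds $z+u$ by $\theta+u-v$ and expands the square. That creates the terms which convexity must then remove. Our observation is that this same vector is already an orthogonal sum, $\theta+u-v=Pz+Q(u-v)$, so there is nothing to expand or remove. When $v=0$, inequality (2) reads $z+u\le[z]^++u$, and the proof becomes the classical one for RM and RM⁺. The price is generality: the potential method also covers non-Euclidean algorithms, and ours does not.

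### Strength of the Bound

In a round with $\theta^t\ne0$, the matrix $P^t$ projects onto the span of $x^t$, and $P^tu^t=0$. Hence

$$\|Q^t(u^t-v^t)\|^2=\|u^t-v^t\|^2-\frac{\langle m^t,x^t-x^{t-1}\rangle^2}{\|x^t\|^2}.$$

So Theorem 2 strictly improves on the bound of D'Orazio and Huang whenever, in some such round, the change of strategy changes the predicted loss.

No constant smaller than $1$ is valid for all $n$. To see this, take $n\ge2$, $T=1$, and $m^1=0$. Choose $i$ with $p:=x^1_i\le1/n$, and let $\ell^1=-e_i$, where $e_i$ is the $i$-th unit vector. Then $R^1(e_i)=1-p$, while $\|u^1-v^1\|^2=1-2p+np^2\le1-p$. The ratio of regret to prediction error is therefore at least $\sqrt{1-1/n}$.

## 6 Predictive Approachability for General Targets

The same splitting applies to any approachability game in which every halfspace containing $S$ can be forced. In this section, $u^t$ is the payoff in round $t$, $v^t$ is an arbitrary prediction of it, and $r^t:=\sum_{\tau\le t}u^\tau$.

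We apply Blackwell's rule to the *predicted* average payoff. Let $s^t$ be the point of $S$ nearest to $(r^{t-1}+v^t)/t$, and set

$$\theta^t:=r^{t-1}+v^t-ts^t,\qquad H^t:=\{b:\langle\theta^t,b-s^t\rangle\le0\}.$$

Since $s^t$ is a nearest point of a convex set, $S\subseteq H^t$. The learner plays an action forcing $H^t$, or any action if $\theta^t=0$. The following is proved in Appendix A.

**Proposition 1.** *Let $E:=\sum_{t=1}^T\|u^t-v^t\|^2$. For every $T\ge1$, this strategy guarantees*

$$\min_{s\in S}\Big\|s-\frac{r^T}{T}\Big\|\ \le\ \frac{\sqrt E}{T}.$$

Because $\sqrt{E/T}\le1+2E/T$, this implies the bound $T^{-1/2}(1+2E/T)$ in Proposition 3 of FKS. The target does not have to be lifted to a cone.

## 7 Conclusions and Future Research

We proved the main theorem of FKS with one linear inequality and the Pythagorean theorem in place of the earlier regret analyses. The old regret is counted only along the strategy played, and the prediction error only orthogonally to it.

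The proof discards $\|Q^t[z^{t-1}]^+\|^2$, which measures how far the prediction turns the strategy away from the stored regrets. Can this term, together with the savings computed in Section 5, sharpen the analysis of PRM⁺ in self-play? Does (2) have a useful counterpart for the $\ell_p$ versions of regret matching?

## Additional Bibliographic Remarks

1. Tracking $\|[z^t]^+\|^2$ and using the orthogonality in (1) go back to Blackwell (1956) and Hart and Mas-Colell (2000). Bounding the true regrets by the stored vector of RM⁺ is due to Tammelin et al. (2015). Our contribution is the decomposition (2), with the proof and projected-error bound that follow from it. We are not aware of an earlier appearance of these.

2. Flaspohler et al. (2021) analyze optimistic regret matching with delays, and Kwon (2026) treats a wide class of parameter-free approachability algorithms. Like FKS, both go through regret bounds for FTRL and OMD.

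3. Zhang, Anagnostides, and Sandholm (2025) also use the classical analysis of RM in a predictive setting. They do so for modified algorithms, in which the prediction is shifted to preserve the norm of the regret vector. Sullins and Kash (2026) and Nguyen et al. (2026) study such variants in self-play. Theorem 2 concerns PRM and PRM⁺ without modification.

## Appendix A: Analysis of Predictive Approachability

*Proof of Proposition 1.* Let $d_t:=\min_{s\in S}\|r^t-ts\|$, so that $d_0=0$. It suffices to show that

$$d_t^2\le d_{t-1}^2+\|u^t-v^t\|^2 \tag{3}$$

for every $t\ge1$, since summing then gives $d_T/T\le\sqrt E/T$.

Put $q:=r^t-ts^t=\theta^t+u^t-v^t$, and note that $d_t\le\|q\|$. If $\langle\theta^t,q\rangle\le0$, which includes the case $\theta^t=0$, then $\|q\|\le\|q-\theta^t\|=\|u^t-v^t\|$ and (3) holds.

Otherwise, let $P$ be the orthogonal projection onto the span of $\theta^t$, let $Q:=I-P$, and let $s\in S$ attain $d_{t-1}$. Write

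$$q=\big(r^{t-1}-(t-1)s\big)+(t-1)(s-s^t)+(u^t-s^t).$$

The first term has length $d_{t-1}$. The other two have nonpositive inner product with $\theta^t$, because $s$ and $u^t$ lie in $H^t$. Hence $\|Pq\|=\langle\theta^t,q\rangle/\|\theta^t\|\le d_{t-1}$. Moreover, $Qq=Q(u^t-v^t)$. The Pythagorean theorem gives

$$d_t^2\le\|Pq\|^2+\|Qq\|^2\le d_{t-1}^2+\|u^t-v^t\|^2,$$

which is (3). ∎
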